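# BOUNDED COMPONENT ANALYSIS FOR CONVOLUTIVE MIXTURES ON ARBITRARY FINITE-MEMORY CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded Component Analysis (BCA) separates dependent sources by fitting the separator outputs, with maximum volume, into a known source domain. We justify this principle for equalizable convolutive mixtures and every finite-memory convex domain, that is, whenever a sliding window of source samples is confined to a convex body around the origin. If the source record covers the admissible signals up to a fixed energy, then every global maximum of the volume per sample is close to a symmetry of the domain. The required energy depends on the domain and the accuracy, but not on the channel length. For polytopes, exact coverage at a finite energy gives exact recovery up to symmetry. We also show that the symmetries are, up to delays, finitely many cosets and one fixed change of coordinates, constant orthogonal matrices. For a stationary, geometrically mixing source that fills the domain and has a nondegenerate spectrum, $O(P^2\log P)$ samples give any fixed accuracy at overall filter length $P$. The constants are not explicit, and the results concern global maxima rather than an algorithm.

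***Index Terms*—** Convolutive Blind Source Separation, Bounded Component Analysis, Polytopic Matrix Factorization, Identifiability.

## 1. INTRODUCTION

Blind Source Separation (BSS) needs a property of the sources that mixing destroys [1]. In the convolutive problem, this property has to exclude an infinite-dimensional family of filters. An energy constraint, for example, is preserved by every all-pass filter.

Bounded Component Analysis (BCA) uses the shape of the set in which the sources lie [2, 3]. Its convolutive theory has been developed one shape at a time. Inan and Erdogan [4] treat boxes, assuming that the record contains the exponentially many vertices of a long source window. Babatas and Erdogan [5, 6] treat sparse sources. The local dominance assumption of [5] places a whole window of consecutive samples, longer than the overall filter, in an $\ell_1$-norm ball. That domain couples different times as well as different sources. It raises a general question: *which amplitude constraints in space and time identify a convolutive mixture, and what ambiguity do they leave?*

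For instantaneous mixtures and polytopes, Tatli and Erdogan [7] showed that determinant maximization leaves only the symmetries of the polytope, provided the samples are sufficiently scattered. Their result builds on the fact that a volume-preserving map of a convex body into itself is onto. For filters and volume per sample, this fact can fail (Section 4). Other convolutive guarantees concern specific models, such as separable nonnegative factors [8] or independent sparse samples [9].

This article answers the question for all convex constraints of finite memory that contain a neighborhood of a constant signal.

- Theorem 1 shows that, under a scattering assumption, maximum volume leaves only the symmetries of the domain. The conclusion is approximate in general and exact for exactly scattered polytopic sources. Its constants do not depend on the filter length.
- Theorem 2 shows that these symmetries have at most $p(p-1)/2$ continuous parameters for $p$ sources. No such domain has the all-pass ambiguity.
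- Theorem 3 shows that nondegenerate mixing sources which fill the domain satisfy the approximate assumption after polynomially many samples.

For one source, the rigidity in Lemma 4 follows from the Beurling–Helson theorem [10]. The lemma is also analogous to the Garden-of-Eden theorem [11]. Our proofs borrow concentration-compactness [12], the use of Hermitian operators to study isometries [13], and M-projections [14, 15].

Section 2 gives the setup. Section 3 contains the objective and the three theorems, and Section 4 works out examples.

## 2. CONVOLUTIVE BCA SETUP FOR FINITE-MEMORY DOMAINS

We use the following setting.

- A signal is a map $s:\mathbb Z\to\mathbb R^p$, with windows $\tilde s_m(n)=[s(n)^T,\dots,s(n-m+1)^T]^T$. Fix $m\ge1$ and a compact convex set $\mathcal B\subset\mathbb R^{pm}$ with the origin in its interior. The sources lie in the known **finite-memory domain**
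$$\mathcal K=\{s:\ \tilde s_m(n)\in\mathcal B\text{ for all }n\}.\tag{1}$$
We call $\mathcal K$ *polytopic* if $\mathcal B$ is a polytope. Central symmetry is not assumed. The separator will have an offset, so nonnegative boxes and solid simplices are covered after subtracting a constant from the sources.

- Let $\gamma_{\mathcal B}$ be the gauge of $\mathcal B$, and let $\gamma(s)=\sup_n\gamma_{\mathcal B}(\tilde s_m(n))$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are taken over all entries of a signal or filter. Fix $\rho,\Lambda>0$ with
$$\{\|s\|_\infty\le\rho\}\subset\mathcal K\subset\{\|s\|_\infty\le\Lambda\}.$$
Write $\mathcal K_{\rm fin}$ for the finitely supported members of $\mathcal K$, and $\mathcal K_R=\{u\in\mathcal K:\|u\|_2\le R\}$.

- Filters have real taps $G(k)$, and juxtaposition denotes convolution. The unit delay is $S$, and $\hat G(\omega)=\sum_kG(k)e^{-ik\omega}$. A filter is *stable* if $\|G\|_1<\infty$. The volume gain per sample of a square-summable $p\times p$ filter is the Mahler measure
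$$\mathrm M(G)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log|\det\hat G(\omega)|\,d\omega\Big).\tag{2}$$

- We observe $L$ consecutive samples of $y=Hs$, where $H$ is a $q\times p$ FIR channel and $q\ge p$. The separator output is $z=Wy+b$, where $W$ is FIR of a prescribed order and $b$ is a constant vector. The overall filter $G=WH$ has $P$ taps. We assume that the channel is equalizable at this order: some such $W$ gives $WH=S^dI$.

- A **symmetry** is a stable filter $T$ with a stable inverse such that $T\mathcal K+b=\mathcal K$ for some constant $b$. The symmetries form a group $\mathcal G$. The domain cannot resolve them, since the channel $HT^{-1}$ and the source $Ts+b\in\mathcal K$ give the same mixtures up to an offset.

Three elementary facts will be used repeatedly.

**(F1)** $\mathcal K_{\rm fin}$ is dense in $\mathcal K$ for pointwise convergence. Indeed, multiplying $s\in\mathcal K$ by a trapezoid of height one and slope $1/N$ gives a member of $(1+O(1/N))\mathcal K$, which can be rescaled.

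**(F2)** A finite sum of members of $\mathcal K$ whose supports are at least $m$ apart belongs to $\mathcal K$.

**(F3)** If $\mathcal K+b\subset\mathcal K$, then $b=0$, because $\mathcal K$ is bounded.

## 3. CONVOLUTIVE BCA ON GENERAL DOMAINS

Let $\mathcal N$ be the set of times at which $\tilde z_m(n)$ can be computed from the record. We replace local dominance by a ***bounded-energy scattering*** assumption, with parameters $R>0$ and $\varepsilon\ge0$.

**Assumption (A1):** For every $u\in\mathcal K_R$, the convex hull of $\{\tilde s_{P+m-1}(n):n\in\mathcal N\}$ contains $\tilde u_{P+m-1}(0)/(1+\varepsilon)$.

We will choose $R$ independently of $P$. For a box, the vertices of a window have norm of order $\sqrt P$, so (A1) is then much weaker than vertex inclusion. This gain is in the time direction. For $m=P=1$, (A1) does not improve on the scattering condition of [7].

### 3.1. Objective Function

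Let the columns of $\hat Q(\omega)$ be an orthonormal basis of the range of $\hat H(\omega)$. If $q=p$, take $Q=I$. If $q>p$, this range is the signal subspace of the mixture spectrum, which we treat as known. The objective is the volume ratio
$$J(W,b)=\frac{\mathrm M(WQ)}{\big(\max_{n\in\mathcal N}\gamma_{\mathcal B}(\tilde z_m(n))\big)^p}.\tag{3}$$
Since $|\det\hat G|=|\det\hat W\hat Q|\det(\hat H^*\hat H)^{1/2}$, the numerator is a fixed multiple of $\mathrm M(G)$. By Szegő's theorem, it is also proportional to the per-sample, long-window limit of the ellipsoid volume used in [4, 5], for stationary sources with log-integrable spectral determinant.

We scale $(W,b)$ so that the denominator equals one. Then (A1), convexity and shift invariance give $G\mathcal K_R+(1+\varepsilon)b\subset(1+\varepsilon)\mathcal K$. At a global maximum, comparison with a perfect equalizer gives $\mathrm M(G)\ge1$.

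Accordingly, call a square-summable filter $G$, of any length, **$(R,\varepsilon)$-feasible** if
$$G\mathcal K_R+b\subset(1+\varepsilon)\mathcal K\quad\text{for some constant }b.\tag{4}$$
Call it **$(R,\varepsilon)$-optimal** if also $\mathrm M(G)\ge1-\varepsilon$. Under (A1), the overall filter of every normalized global maximum of (3) is $(R,\varepsilon)$-optimal.

### 3.2. Global Maxima Are Symmetries

**Theorem 1:** *Let $\mathcal K$ be a finite-memory domain.*

*(a) For every $\zeta>0$ there are $R<\infty$ and $\varepsilon>0$, depending only on $\mathcal K$ and $\zeta$, such that every $(R,\varepsilon)$-optimal filter satisfies*
$$\inf_{T\in\mathcal G}\|G-T\|_2\le\zeta.$$

*(b) If $\mathcal K$ is polytopic, there are $R,C<\infty$ and $\varepsilon_0>0$, depending only on $\mathcal K$, such that for $0\le\varepsilon\le\varepsilon_0$ every $(R,\varepsilon)$-optimal filter satisfies $\|G-T\|_2\le C\varepsilon$ for some $T\in\mathcal G$.*

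*Under (A1) with these parameters, the conclusions apply to all normalized global maxima of (3), for every $P$. In case (b) with $\varepsilon=0$, their overall filters are symmetries.*

**Proof:** We break a sequence of nearly optimal filters into clusters of taps that drift apart. Finite memory lets the clusters act on independently chosen inputs. Preservation of volume then forces them to act on complementary factors of the domain.

Let $\mathcal F$ be the semigroup of stable filters $G$ such that $G\mathcal K+b\subset\mathcal K$ for some constant $b$. In Lemmas 1–3, $G_j$ is $(R_j,\varepsilon_j)$-feasible with offset $b_j$, where $R_j\to\infty$ and $\varepsilon_j\to0$. The zero input shows that $b_j$ is bounded. We pass to subsequences freely and assume $b_j\to b$.

**Lemma 1:** *Suppose that, for $c$ in a finite or countable index set,*
$$S^{-k_{c,j}}G_j\to F_c\ \text{ tapwise},\qquad |k_{c,j}-k_{c',j}|\to\infty\quad(c\ne c').\tag{5}$$
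*Then $\sum_c\|F_c\|_1\le p\Lambda/\rho$, and the Minkowski sum satisfies*
$$\sum_cF_c\mathcal K+b\subset\mathcal K.\tag{6}$$

*Proof.* Take $u_1,\dots,u_l\in\mathcal K_{\rm fin}$. By (F2), $\sum_{c\le l}S^{-k_{c,j}}u_c$ belongs to $\mathcal K_{R_j}$ for large $j$. Apply (4) and take pointwise limits to get $\sum_{c\le l}F_cu_c+b\in\mathcal K$.

Choose the $u_c$ to have entries $\pm\rho$ on long intervals, matching the signs of a given row of the $F_c$. Comparing with the opposite signs eliminates $b$ and bounds the total $\ell_1$-norm of that row by $\Lambda/\rho$. Now (F1) and dominated convergence give (6). ∎

With a single cluster, Lemma 1 shows that $\mathcal F$ is bounded in $\ell_1$ and closed under tapwise limits. Hence
$$\|v\|_\omega=\sup_{G\in\mathcal F}\|\hat G(\omega)v\|_2$$
is a norm on $\mathbb C^p$. For $G\in\mathcal F$, the matrix $\hat G(\omega)$ is a contraction in this norm, so $|\det\hat G|\le1$. If also $\mathrm M(G)\ge1$, continuity gives $|\det\hat G|\equiv1$. In that case
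$$\hat G^{-1}=\overline{\det\hat G}\;\operatorname{adj}\hat G,\qquad\text{so}\qquad\|G^{-1}\|_1\le C(\mathcal K).\tag{7}$$
In particular, every symmetry has $|\det\hat T|\equiv1$, since both $T$ and $T^{-1}$ lie in $\mathcal F$.

**Lemma 2:** *Along a subsequence there are nonzero $F_c$ satisfying (5) such that*
$$\Big\|G_j-\sum_cS^{k_{c,j}}F_c\Big\|_2\to0.\tag{8}$$

*Proof.* Let $g$ be a row of $G_j$, with $j$ large. Applying (4) to opposite inputs gives $|\langle g,u\rangle|\le2\Lambda$ whenever $\|u\|_\infty\le\rho$ and $\|u\|_2\le R_j$. Thus $\|g\|_2\le2\Lambda/\rho$.

Let $g^\theta$ keep only the entries of modulus at most $\theta$. The choice $u=\min(\rho/\theta,R_j/\|g^\theta\|_2)\,g^\theta$ gives
$$\|g^\theta\|_2\le\max\big(\sqrt{2\Lambda\theta/\rho},\ 2\Lambda/R_j\big).\tag{9}$$

We now use the standard profile decomposition of an $\ell_2$-bounded sequence. Center $G_j$ at its largest entry, pass to a tapwise limit $F_1$, subtract the shifted limit, and repeat. Each step lowers the limiting energy by $\|F_c\|_2^2$. A diagonal subsequence therefore satisfies (5) and
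$$\lim_{l\to\infty}\limsup_j\|Z_{l,j}\|_\infty=0,\qquad Z_{l,j}=G_j-\sum_{c\le l}S^{k_{c,j}}F_c.\tag{10}$$
The remainder $Z_{l,j}$ is asymptotically orthogonal to the subtracted terms. Hence, as $j\to\infty$,
$$\|Z_{l,j}\|_2^2=\langle Z_{l,j},G_j\rangle+o(1)\le\|Z_{l,j}\|_\infty\frac{\|G_j\|_2^2}{\theta}+\|Z_{l,j}\|_2\|G_j^\theta\|_2+o(1).$$
Let $j\to\infty$, then $l\to\infty$, then $\theta\to0$. By (9), the limit (10) holds in $\ell_2$ as well. Since $\sum_c\|F_c\|_1<\infty$, (8) follows. ∎

**Lemma 3:** *Suppose also that $\liminf_j\mathrm M(G_j)\ge1$. Then $T=\sum_cF_c$ belongs to $\mathcal F$ and has $|\det\hat T|\equiv1$. The filters $E_c=T^{-1}F_c$ are at most $p$ in number and satisfy*
$$E_c^2=E_c,\qquad E_cE_{c'}=0\ \ (c\ne c'),\qquad\sum_cE_c=I.$$
*Consequently,*
$$\|G_j-TD_j\|_2\to0,\qquad D_j=\sum_cS^{k_{c,j}}E_c.\tag{11}$$

*Proof.* For a sequence $w=(w_c)$ of unimodular numbers, put $A(\omega,w)=\sum_cw_c\hat F_c(\omega)$. This is continuous on a compact product of circles.

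By (6), $\sum_cS^{k_c}F_c\in\mathcal F$ for *every* choice of integers $k_c$. If $\omega/2\pi$ is irrational, the sequences $(e^{-ik_c\omega})_c$ are dense in the product of circles. Thus $A(\omega,w)$ is a $\|\cdot\|_\omega$-contraction for all $w$. By continuity, $|\det A|\le1$ everywhere.

Let $\nu$ be a weak limit of the laws of $(\omega,(e^{-ik_{c,j}\omega})_c)$, with $\omega$ uniform. For matrices $X,Y$,
$$\big||\det X|^{1/p}-|\det Y|^{1/p}\big|\le C_p(\|X\|+\|Y\|)^{1-1/p}\|X-Y\|^{1/p}.$$
Jensen's inequality, Hölder's inequality and (8) therefore give
$$1\le\lim_j\frac1{2\pi}\int|\det\hat G_j|^{1/p}d\omega=\int|\det A|^{1/p}d\nu.$$
So $|\det A|=1$ almost surely under $\nu$. By (5), $\int e^{ik\omega}w_c\bar w_{c'}\,d\nu=0$ for all $k$ and all $c\ne c'$. Hence the $w_c$ are orthonormal conditionally on $\omega$.

Fix $\omega$ such that $\omega/2\pi$ is irrational and both conclusions hold for the conditional law. Almost every $\omega$ qualifies. A contraction with unimodular determinant is an isometry, because it preserves the volume of the unit ball. Choose $w^0$ for which $A(\omega,w^0)$ is an isometry, and set
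$$B_c=w_c^0A(\omega,w^0)^{-1}\hat F_c(\omega).$$
Then $\sum_cB_c=I$. The matrix $\sum_c(w_c/w_c^0)B_c$ is a contraction for every $w$, and an isometry almost surely.

In particular, $I+(e^{i\theta}-1)B_c$ is a contraction for every real $\theta$. So is
$$e^{itB_c}=\lim_{n\to\infty}\big(I+(e^{it/n}-1)B_c\big)^n$$
for both signs of $t$, and therefore $e^{itB_c}$ is an isometry.

Choose an inner product that is invariant under the compact isometry group of $\|\cdot\|_\omega$. In this inner product, each $B_c$ is self-adjoint. Its spectrum lies in $[0,1]$, because $I-2B_c$ is a contraction. Isometries are unitary, so orthonormality of the $w_c$ yields
$$p=\mathbb E\Big\|\sum_c\frac{w_c}{w_c^0}B_c\Big\|_{\rm HS}^2=\sum_c\operatorname{tr}B_c^2\le\sum_c\operatorname{tr}B_c=p.\tag{12}$$
Equality forces the $B_c$ to be orthogonal projections. They have mutually orthogonal ranges because they sum to $I$.

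Now $\hat T(\omega)=A(\omega,w^0)\sum_c\bar w_c^0B_c$. Therefore $|\det\hat T(\omega)|=1$ and $\hat T(\omega)^{-1}\hat F_c(\omega)=B_c$. The asserted identities extend to all $\omega$ by continuity, and $T^{-1}$ is stable by (7). Each $\hat E_c$ has constant positive rank, so there are at most $p$ of them. ∎

**Lemma 4 (volume rigidity):** *If $G$ is stable, $G\mathcal K+b\subset\mathcal K$ and $\mathrm M(G)\ge1$, then $G$ is a symmetry and $G\mathcal K+b=\mathcal K$.*

*Proof.* Apply Lemmas 2 and 3 to the powers of $G$. This gives $G^{n_j}=TD_j+o(1)$ in $\ell_2$, with $n_j$ increasing. By (7), the filters $G^{\pm n_j}$, $T^{\pm1}$ and $D_j^{\pm1}$ are bounded in $\ell_1$. Hence $G^{-n_j}=D_j^{-1}T^{-1}+o(1)$ in $\ell_2$.

For each $j$, choose $j'>j$ so large that the integers $k_{c,j'}-k_{c,j}$ differ pairwise by at least $j$. Then
$$G^{n_{j'}-n_j}=D_j'+o(1),\qquad D_j'=\sum_cS^{k_{c,j'}-k_{c,j}}E_c.\tag{13}$$
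The left side belongs to $\mathcal F$, and its clusters are the $E_c$. Lemma 1 gives $\sum_cE_c\mathcal K+b'\subset\mathcal K$ for some $b'$. Since $\mathcal K\subset\sum_cE_c\mathcal K$, (F3) implies
$$\sum_cE_c\mathcal K=\mathcal K.\tag{14}$$
Thus $(D_j')^{-1}\in\mathcal F$. By (13), $G^{-1}$ is the tapwise limit of $G^{n_{j'}-n_j-1}(D_j')^{-1}\in\mathcal F$.

It follows that $G^{-1}\mathcal K+b''\subset\mathcal K$ for some $b''$. The composition of the two affine maps is a translation of $\mathcal K$ into itself, so it is the identity by (F3). Both maps are therefore onto. ∎

*Proof of part (a).* Suppose that (a) fails. Then there are $(j,1/j)$-optimal filters $G_j$ at distance more than $\zeta$ from $\mathcal G$. Along a subsequence they satisfy (11), and $T\in\mathcal G$ by Lemma 4. Applying $T^{-1}$ to (6) and using (F3) gives (14). Hence $D_j\in\mathcal G$ and $TD_j\in\mathcal G$, which is a contradiction.

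For part (b) we need a local estimate. A **contact** is a pair $(a,u)$ such that $u\in\mathcal K_{\rm fin}$, $a$ is a linear functional of $m$ consecutive samples, $a\le1$ on $\mathcal K$, and $a(u)=1$. We identify $a$ with the row filter for which $a(s)=(as)(0)$. Note that $\|a\|_1\le1/\rho$.

For polytopic $\mathcal K$, the *defining functionals* are the time shifts of the facet functionals of $\mathcal B$, with duplicates identified. A contact is *simple* if $a$ is a defining functional and the only one equal to one at $u$.

**Lemma 5:** *There are finitely many contacts $(a_l,u_l)$ such that the filter with rows $a_l$ has a stable left inverse. They can be chosen simple if $\mathcal K$ is polytopic. Moreover, there are $R_0,k_0,C$ such that whenever $I+N$ satisfies (4) with $R\ge R_0$,*
$$\|N\|_2\le C\Big(\varepsilon+\|b\|_\infty+\max_{|k|\le k_0}\|N(k)\|_\infty\Big).\tag{15}$$
*If $(I+N)\mathcal K+b\subset\mathcal K$ with $N$ stable, the same bound holds for $\|N\|_1$, with $\varepsilon=0$.*

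*Proof.* Every nonzero finitely supported $s$ has a contact $(a,s/\gamma(s))$, for which $a(s)=\gamma(s)\ge\|s\|_\infty/\Lambda$. In the polytopic case only finitely many defining functionals can attain the gauge near $s$. An arbitrarily small finitely supported perturbation of $s$ then makes the contact simple.

Suppose that $\hat a(\omega)v=0$ for all (simple) contacts, for some $\omega$ and some $v\ne0$. We may assume $\operatorname{Re}v\ne0$. Let $s$ be the sinusoid $\operatorname{Re}(ve^{i\omega n})$ multiplied by a trapezoid of slope $1/n_0$ that equals one at $n=0$. Then $a(s)=O(1/n_0)$ uniformly over those contacts, while $\|s\|_\infty\ge\|\operatorname{Re}v\|_\infty$. This is impossible for large $n_0$.

So the rows $\hat a(\omega)$ span $\mathbb C^p$ at every frequency. Finitely many suffice by compactness, and Wiener's lemma gives a stable left inverse.

Choose an interval $[-k_1,k_1]$ containing the samples used by the $a_l$ and the $m$-neighborhoods of the supports of the $u_l$. Put $k_0=2k_1$. If $v$ vanishes on this interval and $\|v\|_\infty\le\rho$, then $u_l+v\in\mathcal K$ and $a_l(u_l+v)=1$. Provided $\|u_l+v\|_2\le R$, (4) gives
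$$a_l(Nv)\le\varepsilon-a_l(Nu_l+b).\tag{16}$$
The right side of (16), and the taps of $a_lN$ inside the interval, are bounded by a multiple of the bracket in (15). Maximizing over $\|v\|_2\le\rho$ bounds the remaining taps in $\ell_2$. Without the energy restriction, maximizing over $\|v\|_\infty\le\rho$ bounds them in $\ell_1$. The left inverse transfers these bounds to $N$. ∎

*Proof of part (b).* We first establish the following claim.

> There is no sequence of $(R_j,\varepsilon_j)$-optimal filters $I+N_j$ with $R_j\to\infty$, $0<\|N_j\|_2\to0$ and $\varepsilon_j=o(\|N_j\|_2)$.

Suppose that such a sequence exists. Its offsets $b_j$ tend to zero, by Lemma 1 and (F3). Put $\eta_j=\|N_j\|_2+\|b_j\|_\infty$, and pass to limits $N_j/\eta_j\to N$ tapwise and $b_j/\eta_j\to b$. By (15), $(N,b)\ne(0,0)$.

The arithmetic-geometric mean inequality gives $p\,\mathrm M(I+N_j)^{2/p}\le\|I+N_j\|_2^2$. Expanding this inequality, and applying (4) at a contact, we obtain
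$$\operatorname{tr}N(0)\ge0,\qquad a(Nu+b)\le0\ \text{ for every contact }(a,u).\tag{17}$$
Apply (17) to the contacts $(a_l,u_l+v)$, with $v$ finitely supported as in Lemma 5. This shows that each $a_lN$ is stable, and hence so is $N$.

Let $\phi_t(s)=e^{tN}s+\int_0^te^{rN}b\,dr$ be the flow of the field $Ns+b$. We show that it preserves $\mathcal K$ for $t\ge0$. Choose $t_0>0$ such that the constant term is bounded by $\rho/4$ for $t\le t_0$, and let $s\in\mathcal K_{\rm fin}$. Outside some finite interval, $\phi_t(s)$ is bounded by $\rho/2$ for all $t\in[0,t_0]$. Hence $\psi(t)=\max(1,\gamma(\phi_t(s)))$ is a maximum of finitely many smooth functions.

Suppose that a defining functional $a$ attains $\psi(t)$. Long truncations of $x=\phi_t(s)/\psi(t)$ form contacts with $a$. Since $N$ is stable, (17) gives $a(Nx+b)\le0$. Therefore
$$\frac d{dt}a(\phi_t(s))=\psi\,a(Nx)+a(b)\le(\psi-1)\,\|b\|_\infty/\rho.$$
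Gronwall's inequality gives $\psi\equiv1$. By (F1) and the semigroup property, $\phi_t(\mathcal K)\subset\mathcal K$ for all $t\ge0$.

Since $\mathrm M(e^{tN})=e^{t\operatorname{tr}N(0)}\ge1$, Lemma 4 shows that $\phi_t$ is onto. So $\phi_t$ preserves $\mathcal K$ for negative $t$ too, and $a(Nu+b)=0$ at every contact.

If $(a,u)$ is simple, every nearby finitely supported $u'$ with $a(u')=1$ also forms a contact with $a$. These $u'$ span all finitely supported signals, so $aN=-a(b)\,a$. Then $ae^{tN}=e^{-ta(b)}a$, which is bounded over all real $t$ because $\mathcal F$ is bounded. Hence $a(b)=0$ and $aN=0$. The left inverse in Lemma 5 now gives $N=0$ and $b=0$. This contradiction proves the claim.

If (b) failed, there would be $(j,\varepsilon_j)$-optimal filters $G_j$, with $\varepsilon_j\le1/j$, such that $\|G_j-T\|_2>j\varepsilon_j$ for all $T\in\mathcal G$. By (a), there are $T_j\in\mathcal G$ with $\|G_j-T_j\|_2\to0$. The filters $T_j^{-1}G_j$ are again $(j,\varepsilon_j)$-optimal. Since $\mathcal G$ is bounded in $\ell_1$, they contradict the claim. ∎

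### 3.3. Structure of the Remaining Ambiguity

Say that a bounded projection $E$ on the space of bounded signals **splits** $\mathcal K$ if $E\mathcal K+(I-E)\mathcal K=\mathcal K$. Equivalently,
$$\gamma(s)=\max\big(\gamma(Es),\gamma(s-Es)\big)\quad\text{for all }s.\tag{18}$$
The norm $\max(\gamma(s),\gamma(-s))$ then satisfies the same identity, which is the definition of an M-projection. Any two M-projections on a Banach space commute [14, Theorem I.1.10]. By (18), products and complements of splitting projections also split.

The stable filters that split $\mathcal K$ therefore form a Boolean algebra. Their frequency responses have constant rank, so this algebra is finite. Let $E_1,\dots,E_r$ be its atoms, with ranks $p_1+\dots+p_r=p$. They describe the finest decomposition of $\mathcal K$, by stable filters, into a Cartesian product. Each factor can be delayed separately, which gives the subgroup
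$$\Delta=\Big\{\sum_{i=1}^rS^{k_i}E_i:\ k\in\mathbb Z^r\Big\}\subset\mathcal G.$$

**Theorem 2:** *For every finite-memory domain there are a stable filter $V$ with a stable inverse and a closed group $\mathcal O$ of constant orthogonal $p\times p$ matrices such that*
$$(V^{-1}\mathcal OV)\times\Delta$$
*is a subgroup of $\mathcal G$ of index at most $r!\,p_1\cdots p_r$. If $\mathcal K$ is polytopic, then $\mathcal O$ is finite.*

**Proof:** Conjugation by a symmetry preserves splitting, so it permutes the $E_i$. The subgroup $\mathcal G'$ that commutes with every $E_i$ has index at most $r!$.

For $T\in\mathcal G'$, let $n_i(T)$ be the winding number of $\det(\hat T\hat E_i+I-\hat E_i)$. The map $n=(n_1,\dots,n_r)$ is a homomorphism to $\mathbb Z^r$. It sends the central subgroup $\Delta$ bijectively onto $\prod_ip_i\mathbb Z$. If $\mathcal G_0$ is its kernel, then $\mathcal G_0\times\Delta$ satisfies the index bound.

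*The group $\mathcal G_0$ is compact in $\ell_1$.* Let $T_j\in\mathcal G_0$. The proof of Theorem 1(a) gives, along a subsequence, $T\in\mathcal G$ and $D_j\in\Delta$ with $T^{-1}T_jD_j^{-1}\to I$ in $\ell_2$. The corresponding offsets tend to zero by Lemma 1 and (F3). Lemma 5 then gives convergence in $\ell_1$.

Winding numbers are locally constant in $\ell_1$. So $n(D_j)$, and hence $D_j$, is eventually constant. Thus $T_j$ converges to an element of $\mathcal G_0$. In the polytopic case, the claim in the proof of Theorem 1(b) shows that $I$ is isolated, so $\mathcal G_0$ is finite.

*Construction of $V$.* With Haar measure on $\mathcal G_0$, put
$$X(\omega,\omega')=\int\hat T(\omega)^{-1}\hat T(\omega')\,dT.$$
Then $X(\omega,\omega')\hat T(\omega')=\hat T(\omega)X(\omega,\omega')$ for all $T\in\mathcal G_0$. Also, $X$ is continuous and equals $I$ on the diagonal. Multiplying these matrices along a fine partition of $[0,\pi]$ gives a continuous invertible $U$ with $U(0)=I$ and
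$$U(\omega)\hat T(\omega)=\hat T(0)U(\omega)\quad(T\in\mathcal G_0).\tag{19}$$

We can make $U(\pi)$ real. The matrices $\hat T(0)$ and $\hat T(\pi)$ are real, so $U'=\operatorname{Re}U(\pi)+t\operatorname{Im}U(\pi)$ satisfies (19) at $\pi$. It is invertible for some real $t$, since its determinant is a polynomial that is nonzero at $t=i$. The matrix $U'U(\pi)^{-1}$ lies in the complex algebra commuting with all $\hat T(0)$. The invertible elements of that algebra form a path-connected set. Multiply $U$ on the left by a path in this set from $I$ to $U'U(\pi)^{-1}$.

Extend $U$ to the circle by $U(-\omega)=\overline{U(\omega)}$, and approximate it uniformly by the response of a real FIR filter $V_0$. Define
$$V=\int\hat T(0)^{-1}V_0T\,dT.$$
This filter is stable and satisfies $VT=\hat T(0)V$. By (19), $\hat V$ is uniformly close to $U$, so Wiener's lemma gives a stable inverse. Thus $V\mathcal G_0V^{-1}$ is a compact group of constant real matrices. A constant change of basis makes it orthogonal. ∎

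### 3.4. Record Length for Dependent Sources

The results so far are deterministic. We now show that random dependent sources satisfy (A1).

Call a stationary source *geometrically mixing* if there are $C_0,c_0>0$ such that
$$|\Pr(B\mid A)-\Pr(B)|\le C_0e^{-c_0n}$$
whenever $\Pr(A)>0$ and the events $A,B$ are determined by samples on opposite sides of a gap of length $n$, in either order. Say that the source *fills* $\mathcal K$ if $\mathcal K$ is the closed convex hull of the support of its law, in the topology of pointwise convergence.

**Theorem 3:** *Let $s$ be a zero-mean, stationary, geometrically mixing source that fills a finite-memory domain $\mathcal K$. Suppose that its spectral density is bounded below by a positive multiple of $I$. For every $R<\infty$ and $\varepsilon>0$ there is $C$, depending only on $R$, $\varepsilon$, $\mathcal K$ and the source law, such that (A1) holds with probability at least $1-e^{-P}$ whenever $P\ge2$ and*
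$$L\ge CP^2\log P.$$
*With the parameters of Theorem 1(a), every normalized global maximum of (3) then has an overall filter within $\zeta$ of $\mathcal G$.*

**Proof:** We may assume $R\ge\rho$. Let $h(g)=\sup_{u\in\mathcal K_R}\langle g,u\rangle$. This function is subadditive and shift invariant, and $\rho\|g\|_2\le h(g)\le R\|g\|_2$. The variance of $\langle g,s\rangle$ lies between two positive multiples of $\|g\|_2^2$.

Fix $\theta\in(1/(1+\varepsilon),1)$. We claim that
$$\alpha:=\inf\{\Pr(\langle g,s\rangle>\theta):\ g\text{ finitely supported},\ h(g)=1\}>0.\tag{20}$$
Suppose instead that these probabilities tend to zero along a sequence $g_j$. Apply the profile decomposition (5), (10), with profiles $f_c\in\ell_2$ and centers $k_{c,j}$.

Let $x_j$ be the restriction of $g_j$ to the intervals of radius $l_j$ about the first $l_j$ centers. Let $r_j$ be its restriction to the complement of the intervals of radius $2l_j$. If $l_j\to\infty$ slowly enough, the larger intervals are disjoint and $g_j$ agrees on them with the shifted profiles up to $o(1)$ in $\ell_2$. Moreover,
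$$\|g_j-x_j-r_j\|_2\to0,\qquad\|r_j\|_\infty\to0.$$
The supports of $x_j$ and $r_j$ lie in at most $2l_j+1$ intervals separated by gaps of length $l_j$. The source restrictions to these intervals are independent up to total variation $O(l_je^{-c_0l_j})=o(1)$. After passing to a subsequence, there are two cases.

*Case 1: $\|r_j\|_2$ is bounded away from zero.* We use the central limit theorem of [16]. For a bounded, centered, $\varphi$-mixing sequence, it states that weighted sums of unit variance are asymptotically normal if the weights are bounded in $\ell_2$ and tend to zero in $\ell_\infty$.

Apply it to the interleaved components of $s$. Along a subsequence, $\langle r_j,s\rangle$ tends to a nondegenerate Gaussian. It is asymptotically independent of $\langle x_j,s\rangle$, which is bounded in $L^2$. So $\Pr(\langle g_j,s\rangle>\theta)$ stays bounded away from zero, a contradiction.

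*Case 2: $\|r_j\|_2\to0$.* The properties of $h$ give $\sum_ch(f_c)\ge1$. Also, $\langle g_j,s\rangle$ converges in law to $\sum_cX_c$, where the $X_c$ are independent and distributed as $\langle f_c,s\rangle$.

We show that $\operatorname{ess\,sup}X_c\ge h(f_c)$. Let $u\in\mathcal K_R$. Since the source fills $\mathcal K$, there is a convex combination $u_n$ of conditional means $\mathbb E[s\mid A]$ that is within $1/n$ of $u$ in $\ell_2([-n,n])$. Here each event $A$ has positive probability and depends only on the samples in $[-n,n]$.

By mixing, $u_n$ decays geometrically outside that interval, with constants independent of $n$. So $u_n\to u$ weakly in $\ell_2$. Each $\langle f_c,u_n\rangle$ is an average of conditional means of $\langle f_c,s\rangle$. Hence $\langle f_c,u\rangle\le\operatorname{ess\,sup}X_c$.

Thus a finite partial sum of the $X_c$ exceeds $\theta$ with positive probability. The independent centered remainder is nonnegative with positive probability. This again contradicts the choice of $g_j$, and (20) follows.

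By separation of convex sets, (A1) holds if, for each $g\in\mathbb R^{p(P+m-1)}$ with $h(g)=1$, some source window has inner product at least $1/(1+\varepsilon)$ with $g$. Source windows have norm $O(\sqrt P)$. It therefore suffices to exceed $\theta$ on a net of these $g$ with mesh of order $P^{-1/2}$. Such a net has $e^{O(P\log P)}$ points.

Select $n_1\asymp L/P$ windows separated by a sufficiently large constant gap. By (20) and mixing, a given net point fails on all of them with probability at most $(1-\alpha/2)^{n_1}$. A union bound completes the proof. ∎

## 4. EXAMPLES

**Memoryless domains.** Let $m=1$, and let the matrices $\Pi_1,\dots,\Pi_r$ be the minimal nonzero projections that split $\mathcal B$. Then
$$\mathcal G=\Big\{A\sum_iS^{k_i}\Pi_i:\ k\in\mathbb Z^r,\ A\mathcal B\text{ is a translate of }\mathcal B\Big\}.\tag{21}$$
This follows by the Banach–Stone argument of [15]. The projection $\Pi_{n,i}$ that keeps only $\Pi_is(n)$ is a minimal nonzero splitting projection of $\mathcal K$. For $T\in\mathcal G$, so is $T\Pi_{0,i}T^{-1}$. The latter commutes with every $\Pi_{n,j}$ and has a nonzero product with one of them, so it equals that one. Hence $T\Pi_i$ has a single tap, which gives (21).

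Thus all symmetries are perfect separators, up to scaling, permutation and delays, exactly when two conditions hold:

1. Every matrix $A$ in (21) is a scaled permutation, as in [7].
2. Every $\Pi_i$ is a coordinate projection.

The second condition has no instantaneous counterpart. Boxes satisfy both conditions. The $\ell_1$-norm ball with $p=2$ satisfies only the first, since it is a square in the coordinates $s_1\pm s_2$. It admits the nonseparating symmetry
$$\frac12\begin{bmatrix}1+S&1-S\\1-S&1+S\end{bmatrix}.$$
A strictly convex body has $r=1$. So even the Euclidean ball, which cannot separate an instantaneous mixture, removes the convolution up to a common delay.

**The sliding $\ell_1$-norm ball.** Let $\mathcal B$ be the unit $\ell_1$-norm ball in $\mathbb R^{pm}$, with $p\ge3$. This is the type of domain used in [5], but $m$ may now be much smaller than $P$. Central symmetry forces the offset of a symmetry to vanish.

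The defining functionals are the shifted sign patterns $a$ of length $m$. Each has a simple contact $u$, obtained by dividing the pattern by $pm$. For $T\in\mathcal G$, the gauge equals $aT$ near $T^{-1}u$. There it is also a maximum of finitely many defining functionals, so $aT$ is one of them.

Thus $T$ permutes the sign patterns modulo shifts. The sum of $\hat a^*\hat a$ over all patterns is a multiple of $I$, so $\hat T$ is unitary and the rows of $T$ have norm one.

If $a$ and $a'$ differ in one entry, then $(aT-a'T)/2$ is a shifted row of $T$, up to sign. If $aT$ and $a'T$ had different supports, its squared norm would be at least $p/2>1$. So the supports agree, and the row has a single nonzero entry $\pm1$. The delays of all rows agree because $aT$ occupies one window.

Hence $\mathcal G$ consists of signed permutations with a common delay. Under (A1) with $\varepsilon=0$ and some $R=R(p,m)$, Theorem 1(b) gives perfect separation for every channel length.

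For a source covered by Theorem 3, take $x(n)$ independent and uniform on $[-1,1]^p$. Divide $x(n)$ by the largest $\ell_1$-norm of an $m$-window containing $n$, whenever that norm exceeds one. The result has zero mean, is white and finitely dependent, and has support $\mathcal K$.

**Finite memory cannot be dropped.** For $p=2$, consider
$$\{s:\ |s_1(n)|+|s_2(k)|\le1\text{ for all }k\le n\}.$$
This set is bounded, closed, convex and shift invariant, and it contains a neighborhood of zero. The filter $\operatorname{diag}(1,S)$ has $\mathrm M=1$ and maps the set into itself. Its image omits the admissible signal with $s_1(0)=s_2(1)=1$ and all other entries zero. So Lemma 4 fails for this set.

Theorem 2 fails for the total-energy ball $\{\|s\|_2\le1\}$, which is preserved by every paraunitary filter. Bounding the energy over sliding windows of any fixed length instead gives a domain of the form (1), whose ambiguity is finite-dimensional.
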